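\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Center Stars and the Median of Three Genomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study the median of three genomes, a basic step in the
reconstruction of ancestral gene orders.  The goal is a genome whose
total rearrangement distance to three given genomes is as small as
possible.  This is a metric labeling problem on a star with three
fixed leaves, in which the labels are too numerous to search.  The
``center star'' method of \cite{G93}, used for metric labeling in
\cite{F18}, returns the input that is closest to the other two.  Its
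cost is within a factor of $4/3$ of the optimum.

The problem is APX-hard for signed reversals \cite{C03}, and NP-hard
for double-cut-and-join (DCJ) operations \cite{C03,TZS09} and for swaps
in permutations \cite{CLM24}.  As far as we know, $4/3$ is still the
best published guarantee in all three cases.  We prove two results.

First, the center star can be beaten for swaps, and for DCJ on genomes
with circular chromosomes.  With $N$ genes we obtain the ratio
$4/3-\Omega(1/\log^2 N)$ in polynomial time.  For every $\gamma>0$ we
obtain a \emph{constant} ratio below $4/3$ in time $2^{O(N^\gamma)}$.
Second, if the Unique Games Conjecture holds and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm
has a constant ratio below $10/9$, for these two distances or for
signed reversals.  We do not close the gap between $10/9$ and $4/3$.

Both results concern hidden symmetry.  We show that, once small local
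improvements are exhausted, the center star is close to its worst case
only if the median is an approximate symmetry of all three inputs.
Finding such a symmetry is essentially a unique game.

Our local moves are related to the adequate subgraphs of \cite{XS08},
and the comparison with pairwise distances is studied in \cite{AA12}.
We find symmetries with the methods of \cite{ABS15,GS11}.  The hardness
proof starts from the test of \cite{KKMO07} and samples constraints, as
is usual for bounded-degree problems (see \cite{LM23}).  Approximate
isomorphism is studied in \cite{OWWZ14}, and pairing a colored graph
with a copy of itself to create many cycles appears in \cite{GJS25}.

\section{Median of Three Genomes}

Let $V$ be a set of $2N$ \emph{points}, the ends of $N$ genes.  A
\emph{genome} with circular chromosomes is a perfect matching on $V$.
For matchings $S$ and $A$ let $\cyc(S,A)$ be the number of alternating
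cycles in $S\cup A$, where a common pair counts as a cycle.  The
\emph{length} of a cycle is its number of pairs from $S$.  A
\emph{square} is a cycle of length two.  The DCJ distance
\cite{YAF05} between genomes is the metric
$$d(A,B)=N-\cyc(A,B).$$
If $V$ is split into $N$ heads and $N$ tails and only head--tail pairs
are allowed, then genomes are permutations and $d$ is the swap (Cayley)
distance.  This section applies to both cases, and ``pair'' always
means an allowed pair.

Given genomes $A_1,A_2,A_3$ we want to minimize
$c(M)=\sum_i d(M,A_i)$.  Let $H$ be the cubic multigraph on $V$ whose
edges of color $i$ are $A_i$.  Define
$$P=\sum_{i<j}d(A_i,A_j),\qquad C=3N-P=\sum_{i<j}\cyc(A_i,A_j).$$
The triangle inequality gives $\OPT\ge P/2$.  By averaging, the best
input costs at most $2P/3$.

We can commit to a partial matching $S$ by \emph{contracting} it.  Let
$A/S$ be the matching on the points not covered by $S$ that joins the
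ends of each alternating path in $S\cup A$.  Primes refer to the
instance $A_1/S,A_2/S,A_3/S$.  We have
$\cyc(S\cup M',A)=\cyc(S,A)+\cyc(M',A/S)$, and so
$$c(S\cup M')=t(S)+c'(M'),\qquad t(S)=3|S|-\sum_i\cyc(S,A_i).$$
The genomes $S\cup(A_i/S)$ are at total distance $t(S)$ from the
respective $A_i$, so $P'\ge P-2t(S)$.  Contracting one pair lowers the
number of cycles between two genomes by at most one.  It therefore does
not increase distances, and $\OPT'\le\OPT$.

The \emph{completion} of $S$ adds to $S$ the best input of the
contracted instance.  It costs at most $2P/3-\gain(S)$, where
\begin{equation}
\gain(S)=\tfrac23(P-P')-t(S)=\sum_i\cyc(S,A_i)-|S|+\tfrac23(C'-C).
\label{eqn:gain}
\end{equation}
An instance is \emph{reduced} if no pair lies in all three inputs and
no $S$ with $|S|\le6$ has positive gain.  In a reduced instance the
inputs are disjoint, since a pair in exactly two of them has gain
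$1/3$.  An edge of $A_i$ is \emph{bad} for $S$ if it does not lie on a
square of $S\cup A_i$.

\begin{lemma}\label{lem:structure}
In a reduced instance let $M$ be any genome and $s=2c(M)-P$.  Then
$C\le16s$, and at most $63s$ edges are bad for $M$.
\end{lemma}

\begin{proof}
Consider $S\subseteq A_1$.  Cut the cycles of $A_2\cup A_3$ into arcs
at the points covered by $S$, and let $\kappa$ be the number of cycles
that are cut.  For each $uv\in S$ and $j\in\{2,3\}$, glue the arc end
of color $j$ at $u$ to the arc end of color $j$ at $v$.  The $2|S|$
arcs form $\varphi$ closed curves, which we call \emph{faces}.  The
\emph{size} of a face is its number of arcs.

Let $a=\cyc(S,A_2)+\cyc(S,A_3)$.  This counts the faces that use only
one color.  The other faces and the uncut cycles are the cycles of
$(A_2/S)\cup(A_3/S)$.  Hence $C'-C=\varphi-\kappa-2a$, and
\begin{equation}
\gain(S)=\frac{2\varphi-2\kappa-a}{3}\ge\frac{\varphi-2\kappa}{3}.
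\label{eqn:faces}
\end{equation}

Now take $S=M\cap A_1$, and let $s_1=d(M,A_2)+d(M,A_3)-d(A_2,A_3)$.
The triangle inequality in the contracted instance gives
$$d(M,A_2)+d(M,A_3)\ge 2|S|-a+d(A_2/S,A_3/S)
=d(A_2,A_3)+|S|+\kappa-\varphi.$$
Thus $|S|-\varphi\le s_1-\kappa$.  No face has size one.  Otherwise its
pair alone would have $\varphi=2$, $\kappa=1$ and $a=0$, and so
positive gain.  The faces of size at least three therefore have total
size at most $3(2|S|-2\varphi)\le6(s_1-\kappa)$.

View each face of size two as an edge, possibly a loop, between the
pairs at which it is glued.  This gives a graph of maximum degree two
on $S$.  Each path component has two gluings on larger faces, so there
are at most $3(s_1-\kappa)$ paths.  The arcs of a cycle component cover
whole cycles of $A_2\cup A_3$, so there are at most $\kappa$ cycle
components.  All pairs in a component touch the same one or two cycles
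of $A_2\cup A_3$.  Six consecutive pairs would thus have $\varphi\ge5$
and $\kappa\le2$, and positive gain by (\ref{eqn:faces}).  So
components have at most five pairs, and $|M\cap A_1|\le15s_1$.

The same holds for the other colors, and $s_1+s_2+s_3=s$.  So among the
cycles of the three graphs $M\cup A_i$, at most $15s$ have length one.
Over all these cycles,
$$\sum(\text{length}-2)=2c(M)-3N=s-C.$$
The sum over cycles of length at least three is then at most $16s-C$.
Hence $C\le16s$, and these cycles have total length at most $48s$.
\end{proof}

A square of color $i$ means that $A_i$ maps one pair of $M$ to another.
So if $s$ is small, $M$ is nearly an automorphism of $H$.  To find part
of such an automorphism we use a decomposition of $H$.

Fix a small absolute constant $\beta>0$.  An
\emph{$(r,\Lambda)$-decomposition}, with $0<\Lambda\le1$, is a
partition of $V$ that cuts at most $\beta N$ edges, such that the
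Laplacian of each induced subgraph has at most $r$ eigenvalues below
$\Lambda$.  Two kinds can be found in polynomial time.  Recursive
Cheeger cuts give $r=1$ and $\Lambda=\Omega(1/\log^2N)$ \cite{KVV04}.
For each fixed $\gamma>0$, the low threshold rank decomposition of
\cite{ABS15} gives $r=O(N^\gamma)$ with $\Lambda$ depending only on
$\gamma$.

We also use the following consequence of \cite{FKV04}.  If $w$ unit
vectors have total squared distance $\Delta$ from an $r$-dimensional
subspace, then they have total squared distance at most $\Delta+rw/k$
from the span of at most $k$ of them.

\begin{lemma}\label{lem:squares}
Given an $(r,\Lambda)$-decomposition and $U\subseteq V$, let
$\alpha=\beta\Lambda$.  Suppose some matching that avoids $U$ has at
most $\alpha N$ bad edges.  In time $N^{O(r)}$ we can find a nonempty
matching $S$ that avoids $U$ and forms at least $5|S|/4$ squares with
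the inputs.
\end{lemma}

\begin{proof}
We adapt the rounding of \cite{GS11}.  Let $k=\lceil r/\beta\rceil$.
Take the sum-of-squares relaxation of degree $2k+4$ with a 0/1 variable
for each pair avoiding $U$, where distinct intersecting pairs have
product zero.  Let $x_u\in V\cup\{\bot\}$ denote the partner of $u$.
A solution gives consistent joint distributions for any $k+2$ of the
$x_u$.  It also gives vectors for events on them, additive over
disjoint events.  The inner product of two such vectors is the
probability of the intersection whenever that is defined.

For an edge $e=uv$ of color $i$, let $1-\nu_e$ be the probability that
$x_u\notin\{\bot,v\}$ and $x_v=A_i(x_u)$.  We minimize $\sum\nu_e$ and
obtain $\sum\nu_e\le2\alpha N$, allowing for numerical error.  By
averaging, some part $W$ has $O(\beta|W|)$ outgoing edges and
$\sum_{e\cap W\neq\emptyset}\nu_e=O(\beta\Lambda|W|)$.

Let $u_a$ be the vector of the event $x_u=a$.  For fixed $u$ these
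vectors are orthogonal, so $z_u=\sum_a u_a\otimes u_a/\|u_a\|$ is a
unit vector (zero terms are omitted).  For $e=uv$ of color $i$, the
Cauchy--Schwarz inequality gives
$$\langle z_u,z_v\rangle\ge
\sum_{a\in V}\frac{\langle u_a,v_{A_i(a)}\rangle^2}{\|u_a\|\,\|v_{A_i(a)}\|}
\ge(1-\nu_e)^2.$$
So $\|z_u-z_v\|^2\le4\nu_e$.  Expanding in the eigenvectors of the
Laplacian of $W$ shows that the $z_u$, $u\in W$, have total squared
distance $O(\beta|W|)$ from an $r$-dimensional subspace.  The same
bound then holds for the span of the vectors of at most $k$ points of
$W$.

Let $\omega$ be the joint value of the partners of these points, and
let $\mathcal L$ be the span of the vectors of the possible values of
$\omega$.  The chosen $z$ vectors lie in $\mathcal L\otimes\mathcal H$,
where $\mathcal H$ is the whole space.  Moreover
$$\dist(z_u,\mathcal L\otimes\mathcal H)^2=\sum_a\dist(u_a,\mathcal L)^2
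=\mathbb E_\omega\Big[1-\sum_a\Pr[x_u=a\mid\omega]^2\Big].$$
Hence, after conditioning on a suitable $\omega$,
$$\sum_{u\in W}\Big(1-\sum_a\Pr[x_u=a]^2\Big)
+\sum_{e\cap W\neq\emptyset}\nu_e=O(\beta|W|).$$

Let $S$ consist of the pairs that meet $W$ and have conditional
probability above $2/3$.  This is a matching.  It covers all but
$O(\beta|W|)$ points of $W$, since an uncovered point contributes at
least $1/3$ to the first sum or has $\nu_e>2/3$ on its edges.  Suppose
an edge $e$ joins two covered points of $W$ and $\nu_e<1/3$.  Three
events of probability above $2/3$ intersect, so $e$ lies on a square.
Thus $S$ forms at least $3|S|/2-O(\beta|W|)$ squares, and
$|S|\ge|W|/4$.  This suffices when $\beta$ is small.  We try all
choices of $W$, of the $k$ points and of $\omega$.
\end{proof}

The algorithm has two stages.  The first repeatedly contracts a pair
common to all inputs, or a set of at most six pairs with positive gain,
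until the instance is reduced.  The second decomposes $H$ and starts
with $S=\emptyset$.  It runs the procedure of Lemma~\ref{lem:squares}
with $U$ the set of points covered by $S$, and adds the result to $S$,
for as long as the procedure succeeds.  We take the better of the
completions of $S$ and $\emptyset$, and add back the pairs from the
first stage.

\begin{theorem}\label{thm:alg}
For the DCJ median of three genomes with circular chromosomes, and for
the swap median of three permutations, the algorithm has ratio
$4/3-\Omega(\Lambda)$.  In particular it achieves
$4/3-\Omega(1/\log^2N)$ in polynomial time, and for every $\gamma>0$ it
achieves $4/3-\delta_\gamma$ in time $2^{O(N^\gamma)}$, where
$\delta_\gamma>0$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
Let $\eta=\alpha/10^4$ and $\lambda=1/108$.  We show by induction on
the number of steps in the first stage that the output $\hat M$
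satisfies
\begin{equation}
c(\hat M)\le\tfrac23P+\lambda\big(\OPT-(1+\eta)P/2\big).
\label{eqn:induction}
\end{equation}
Since $P\le2\OPT$, this gives $c(\hat M)\le(4/3-\lambda\eta)\OPT$.

Suppose the instance is reduced.  If $\OPT\ge(1+\eta)P/2$, the best
input satisfies (\ref{eqn:induction}).  Otherwise an optimal $M$ has
$s\le3\eta N$.  Removing from $M$ the pairs that meet $U$ creates at
most $12|S|$ bad edges.  By Lemma~\ref{lem:structure}, the hypothesis of
Lemma~\ref{lem:squares} therefore holds while $|S|\le\alpha N/24$.  For
the final $S$, equation (\ref{eqn:gain}) gives
$$\gain(S)\ge|S|/4-\tfrac23C\ge\alpha N/96-32\eta N\ge3\eta N\ge\eta P.$$
Together with $\OPT\ge P/2$, this implies (\ref{eqn:induction}).

Contracting a pair common to all inputs has $t=0$ and $P'=P$, and
preserves the bound.  Any other step has $t\le18$ and $\gain\ge1/3$.
Using $\OPT'\le\OPT$ and $P'\ge P-2t$,
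\begin{eqnarray*}
c(\hat M)&\le&t+\tfrac23P'+\lambda\big(\OPT'-(1+\eta)P'/2\big)\\
&\le&\tfrac23P+\lambda\big(\OPT-(1+\eta)P/2\big)-\tfrac13+36\lambda,
\end{eqnarray*}
and the last two terms cancel.
\end{proof}

\begin{remark}
The first stage takes polynomial time, and the second makes at most
$N+1$ calls to Lemma~\ref{lem:squares}.  The running time is
$N^{O(r)}$.  The bounds in Theorem~\ref{thm:alg} use $r=1$ and
$r=O(N^{\gamma/2})$.
\end{remark}

\section{Unique Games and Genome Medians}

We now construct instances in which a symmetry is hidden.  The Unique
Games Conjecture (UGC) \cite{K02} says that for every $\zeta>0$ there
is an $R$ for which it is NP-hard to distinguish unique games with $R$
labels and value at least $1-\zeta$ from those with value at most
$\zeta$.  As usual, we take the game to be bipartite and regular on the
right side.

Let $\Omega$ be the disjoint union of two $q$-element sets $\Omega_1$
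and $\Omega_2$.  Let $\Gamma$ be the group of permutations of $\Omega$
that preserve both.  A \emph{system} is a set $Z$ of variables with a
distribution on constraints $(z,z',h)\in Z\times Z\times\Gamma$, in
which $z$ and $z'$ are each uniform.

\begin{lemma}\label{lem:game}
Assume the UGC.  Fix $\epsilon,\theta\in(0,1)$ and $D,K>0$.  For every
sufficiently large $q$ it is NP-hard to distinguish the following
systems.

\emph{Yes:} there is $\sigma:Z\to\Gamma$ with
$\Pr[\sigma_{z'}=h\sigma_z]\ge1-2\epsilon$.

\emph{No:} for all graphs $(Y_z)_{z\in Z}$ on $\Omega$ of maximum
degree at most $D$, the probability that $h(Y_z)\cap Y_{z'}$ has at
least $\theta q$ disjoint edges is at most $e^{-Kq}$.
\end{lemma}

\begin{proof}
The variables are the pairs $(w,x)$, where $w$ is a right vertex of a
unique game and $x\in\Gamma^R$ has first coordinate equal to the
identity.  Choose a left vertex $u$ with probability proportional to
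its degree, and independent edges $uw$ and $uw'$.  Choose
$x\in\Gamma^R$ uniformly, and obtain $y$ by resampling each coordinate
with probability $\epsilon$.  Permute the coordinates of $x$ and $y$ by
the bijections of $uw$ and $uw'$.  Write the results as $a\hat x$ and
$b\hat y$, where $a,b\in\Gamma$ are their first coordinates.  The
constraint is $((w,\hat x),(w',\hat y),b^{-1}a)$.

Given a labeling of value $1-\zeta$, let $\sigma_{(w,x)}$ be the
coordinate of $x$ at the label of $w$.  This satisfies a constraint
with probability at least $1-\epsilon-2\zeta$.

For soundness, extend the graphs by $Y(w,a\hat x)=a(Y_{(w,\hat x)})$.
Let $T$ range over the matchings on $\Omega$ with
$j=\lceil\theta q\rceil$ edges.  Let $f_{w,T}(x)$ indicate that
$T\subseteq Y(w,x)$.  Let $f_{u,T}$ be the average of these functions
over the edges $uw$, with coordinates permuted as above.  The
probability in question is at most
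$\mathbb E_u\sum_T\mathbb E[f_{u,T}(x)f_{u,T}(y)]$.

The means $p_T=\mathbb Ef_{u,T}$ sum to at most $2^{Dq}$ and are
constant on orbits of $\Gamma$.  Permuting the points covered by $T$
shows that its orbit has size at least $(j!)^2/(2^jj!)$.  So
$p_T\le2^{Dq+j}/j!$.

By the Majority Is Stablest theorem for finite product spaces
\cite{MOO10} and Gaussian hypercontractivity, for every $\xi>0$ there
are $k$ and $\tau>0$ with the following property.  If
$f:\Gamma^R\to[0,1]$ has all degree-$k$ influences at most $\tau$, then
$\mathbb E[f(x)f(y)]\le(\mathbb Ef)^{1+\epsilon/2}+\xi$.  Suppose a
coordinate has influence above $\tau$ in some $f_{u,T}$.  By convexity,
for a $\tau/2$ fraction of the edges $uw$ its image has influence at
least $\tau/2$ in $f_{w,T}$.  Each function has at most $2k/\tau$ such
coordinates, and the number of $T$ does not depend on $R$.  Labeling
vertices by random influential coordinates shows that the fraction of
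such $u$ tends to zero with $\zeta$.  So, up to an arbitrarily small
error, the probability is at most
$$2^{Dq}\big(2^{Dq+j}/j!\big)^{\epsilon/2}=e^{-\Omega(q\log q)}.$$
\end{proof}

Fix a small $\epsilon$ with $1/\epsilon$ an integer, and set
$$\mu=2^{1/\epsilon},\quad \eta=\frac{\epsilon^2}{\mu},\quad
L=\frac{\mu}{\epsilon},\quad \ell=(4L+1)L,\quad
\theta=\frac{\epsilon}{24\mu^2},\quad D=2\cdot9^{\ell+1}.$$
The constant $K$ will depend only on $\epsilon$.  Take a system from
Lemma~\ref{lem:game}.  Let $m\ge2q|Z|$ be large and polynomially
bounded.  Let $n=m|Z|$ and $g=\lfloor\frac12\log_3m\rfloor$.

We build a bipartite graph $B$ with $m$ copies of every variable on
each side.  There are $3n$ steps, one for each color $i\in\{1,2,3\}$
and each left vertex $b$.  If $b$ is a copy of $z$, draw a constraint
$(z,z',h)$ conditioned on $z$.  If at least $\eta m$ right copies of
$z'$ have no edge of color $i$, \emph{propose} a uniformly random one,
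$b'$.  Add the edge $bb'$ with color $i$ and permutation $h$, unless it
closes a cycle of length at most $g$.

In each color the number of draws of $z'$ has mean $m$ and variance at
most $m$.  A proposal is rejected with probability
$O(3^g/(\eta m))=o(1)$.  So with probability $0.99$ only $O(\eta n)$
steps add no edge.  Complete each color to a perfect matching with
arbitrary \emph{filler} edges, which carry the identity permutation and
are not part of $B$.

The points of the median instance are the pairs $(b,\omega)$ with
$\omega\in\Omega$, so $N=2qn$.  An edge $bb'$ with color $i$ and
permutation $h$ puts into $A_i$ the $2q$ pairs
$\{(b,\omega),(b',h\omega)\}$.  Let $H^0$ be the part of $H$ that lies
over $B$.  A walk is \emph{proper} if consecutive edges have different
colors.  A proper walk in $H^0$ of length at most $g$ projects to a
simple path in $B$.

A \emph{band graph} $G$ has as its vertices disjoint pairs of points,
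and its edges are properly colored by $1,2,3$.  An edge of color $i$
consists of two proper walks in $H^0$ that join the points of one pair
bijectively to the points of another.  Each walk has length between $1$
and $L$, and begins and ends with color $i$.  We require that every
edge of $H^0$ is used by at most $\mu$ edges of $G$.  A path in $G$
traces two proper walks in $H^0$, so $G$ has girth above $g/(2L)$.

\begin{lemma}\label{lem:band}
In the No case, with probability $1-o(1)$, every band graph satisfies
$|E(G)|\le|V(G)|+3\epsilon N$.
\end{lemma}

\begin{proof}
\emph{Near pairs.}  The $H^0$-distance between the two points of a pair
changes by at most $2L$ along an edge of $G$.  So one of the thresholds
$2\ell+2Lj$, with $0\le j<1/\epsilon$, is crossed by at most
$2\epsilon N$ edges.  Call a pair \emph{near} if its distance is at
most this threshold.

An edge of $G$ between near pairs, together with the shortest paths
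within the two pairs, gives a closed walk of length below $g$.  This
walk lies in a tree, so it reverses direction at least twice.  It can
do so only at a point $u$ of one of the pairs, and only if the path
from $u$ to its partner starts with the color of the edge.  Each point
serves at most one edge in this way.  So the near pairs span no more
edges than vertices.  We delete them, and suppose that the remaining
graph $G$ has $|E(G)|>|V(G)|+\epsilon N$.

\emph{Links.}  Let $B_\tau$, $H_\tau$ and $G_\tau$ be the parts of $B$,
$H^0$ and $G$ that lie over the edges added in the first $\tau$ steps,
with all vertices present.  Let $Q=\lfloor g/(4L(\mu+1))\rfloor$.  A
pair is \emph{known} after step $\tau$ if its component in $G_\tau$ has
at least $Q$ vertices.  The other components are trees.

Suppose step $\tau$ adds $e=bb'$, and call the edges of
$G_\tau\setminus G_{\tau-1}$ new.  In $G_\tau$, delete the old edges
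between previously known pairs, and split each previously known pair
into one \emph{terminal} for each of its new edges.  Call the
components of the result \emph{clusters}.

A cluster has at most $2\mu$ new edges.  Otherwise take a connected
part with exactly $2\mu+1$ new edges.  It has at most $(2\mu+2)Q$
vertices, so it is a tree.  Its walks form two connected subgraphs of
$H^0$ with at most $g/2$ edges each.  Each contains at most one edge
over $e$, which allows only $2\mu$ new edges.  This proves the claim,
and also shows that clusters are trees.

A cluster with $j$ terminals adds at most $\max(j-1,0)\le2\mu$ to the
number of edges minus vertices in the known part.  So over all steps,
more than $\epsilon N/(2\mu)$ clusters have two or more terminals.
Their other vertices become known, so at most
$N/(4L)=\epsilon N/(4\mu)$ of these clusters have more than $4L$ other
vertices.  In each of the rest choose a path between two terminals, and
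call it a \emph{link}.  A step has at most $2\mu q$ links, and there
are at least $\epsilon qn/(2\mu)$ in all.  It follows that at least
$\theta n$ steps have at least $2\mu\theta q$ links.

\emph{Lucky steps.}  We make two definitions from the state before step
$\tau$.  For a vertex $a$ of $B$, let $Y_a$ join distinct
$\omega,\omega'\in\Omega$ if some known pair $\{u,v\}$ has $u$ within
distance $\ell$ of $(a,\omega)$ and $v$ within distance $\ell$ of
$(a,\omega')$ in $H_{\tau-1}$.  These graphs have degree at most $D/2$
and only grow with time.  Next, add the projections of the known pairs
to $B_{\tau-1}$ as edges.  Call a vertex \emph{suspect} if it is within
distance $2\ell+2$ of $b$ in this graph.  The number of suspect
vertices is bounded in terms of $q$ and $\epsilon$.

A step is \emph{lucky} if the proposed $b'$ is suspect, or if
$h(Y_b)\cap Y_{b'}$ has at least $\theta q$ disjoint edges.  We claim
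that a step with at least $2\mu\theta q$ links is lucky.  A link
traces two proper walks of length at most $\ell$ between known pairs.
Each passes over $e$ at most once, and at least one does.  If only one
does, or if they pass in opposite directions, then $b'$ is suspect.
Otherwise they pass in the same direction.  They use different edges
over $e$, because no pair is near, so the link gives an edge of
$h(Y_b)\cap Y_{b'}$.  The links of a step are edge-disjoint, so each
element of $\Omega$ occurs for at most $\mu$ of them.  A greedy choice
gives at least $\theta q$ disjoint edges.

\emph{Counting.}  We now give a short description of the known pairs.
For each point and color, record the color sequence of the
corresponding walk of $G$, if there is one.  Whenever a component with
no previously known pair reaches size $Q$, record one of its pairs and
the step.  There are at most $N/Q$ such records, and
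$Q=\Omega(\log N)$ with a constant depending only on $\epsilon$.  So
there are at most $e^{K_0N}$ descriptions, where $K_0$ depends only on
$\epsilon$ and not on $q$.  The pairs known after step $\tau$ are
recovered from those recorded so far by following the color sequences,
whenever both walks exist in $H_\tau$.

Fix any description before $B$ is drawn.  Run this recovery during the
construction, and stop it if the recovered pairs are not a matching.
Let $Y_a^*$ be the graphs used in the last step before it stops or
ends.  Given the past and $(z',h)$, each copy of $z'$ is proposed with
probability at most $1/(\eta m)$.  So a step is lucky with conditional
probability at most $(p_b+o(1))/\eta$.  Here $p_b$ is the probability
that $h(Y^*_b)\cap Y^*_{b'}$ has at least $\theta q$ disjoint edges,
for a fresh constraint at $z$ and a uniform copy $b'$.

Choose a random left copy and a random right copy of each variable,
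and give the variable the union of their graphs.
Lemma~\ref{lem:game} shows that the average of $p_b$ is at most
$e^{-Kq}$, whatever the graphs are.  So on every run the conditional
probabilities sum to at most $6ne^{-Kq}/\eta$.  By the Chernoff bound
for adapted events and a union bound, the probability that some
description has at least $\theta n$ lucky steps is at most
$$e^{2K_0qn}\left(\frac{6e^{1-Kq}}{\eta\theta}\right)^{\theta n}.$$
This is $o(1)$ when $K$ is large in terms of $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.  For every
$\delta>0$ there is no polynomial-time $(10/9-\delta)$-approximation
for the DCJ median of three genomes, or for the swap median of three
permutations.
\end{theorem}

\begin{proof}
All constants hidden in $O(\epsilon)$ below are absolute.  Let the
heads be the points of $\Omega_1$ over left vertices and the points of
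$\Omega_2$ over right vertices.  Then all inputs are permutations.

In the Yes case fix a perfect matching between $\Omega_1$ and
$\Omega_2$.  Over each copy of $z$, let $M$ be its image under
$\sigma_z$.  This is also a permutation.  With probability $0.9$, all
but $O(\epsilon n)$ steps add an edge whose constraint is satisfied.
There are $q$ squares over each such edge.  Therefore
$$c(M)\le3N-(3-O(\epsilon))qn=(3/2+O(\epsilon))N.$$

In the No case let $M$ be any perfect matching.  While some $A_i$
shares more than $\epsilon N$ pairs with $M$, contract $M\cap A_i$.
There are at most $1/\epsilon$ rounds.  By induction, every current
edge of color $j$ represents a proper walk in $H$ that begins and ends
with color $j$.  The number of times that an edge of $H$ is used by
these walks at most doubles in a round, so it stays at most $\mu$.

A round closes one cycle of color $i$ for each contracted pair.  Any
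other cycle that it closes gives a closed proper walk in $H$, which
uses a filler edge or is longer than $g$.  Over all rounds there are
$O((\mu/\epsilon)(\eta N+N/g))=O(\epsilon N)$ of these.

Suppose $N'$ pairs remain at the end, and that they form $f$ squares.
At most $O(\mu\eta N)$ squares use a filler edge, and at most
$3\mu N/L=3\epsilon N$ use a walk longer than $L$.  The rest are the
edges of a band graph.  By Lemma~\ref{lem:band},
$f\le N'+O(\epsilon N)$.  At most $3\epsilon N$ remaining cycles have
length one.  Hence
$$\sum_i\cyc(M,A_i)\le(N-N')+f+\frac{3N'-2f}{3}+O(\epsilon N)
\le\big(4/3+O(\epsilon)\big)N.$$
So with probability $0.9$ every $M$ has
$c(M)\ge(5/3-O(\epsilon))N$.  The ratio between the two cases tends to
$10/9$ as $\epsilon$ tends to zero.
\end{proof}

\begin{remark}
In the No case the proof allows only $(1+O(\epsilon))N$ cycles of
length one or two.  The gap to $4/3$ comes entirely from longer cycles,
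which we bound only by their total length.
\end{remark}

\section{Reversal Medians}

A signed permutation can be viewed as a genome with one circular
chromosome, cut open at a fixed gene.  A reversal is a DCJ operation,
so the reversal distance is at least $d$.  By \cite{HP99} it is at most
$d+h+1$, where $h$ is the number of hurdles.  We need only the
following fact about the hurdles of two genomes $M$ and $A$.  With at
most one exception they occupy disjoint intervals of the chromosome
$M$, and each contains a cycle of $M\cup A$ of length at least two.

\begin{theorem}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.  For every
$\delta>0$ there is no polynomial-time $(10/9-\delta)$-approximation
for the reversal median of three signed permutations.
\end{theorem}

\begin{proof}
Take the instance from Theorem~\ref{thm:hard}, and group its points
into genes by a uniformly random perfect matching.  Any fixed genome
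then has $O(\log N)$ chromosomes in expectation.  Fuse the chromosomes
of each input into one by DCJ operations.  With probability $1-o(1)$
this changes all costs by $o(N)$, so the lower bound in the No case
also holds for reversals.

In the Yes case fuse the chromosomes of $M$ as well, and consider the
hurdles of $M$ and $A_i$.  At most $\sqrt N+1$ of them have intervals
longer than $\sqrt N$.  In expectation $O(\log N)$ have an interval or
a cycle that was changed by a fusion.  Before the genes are chosen, fix
two pairs of $M$ on each cycle of length at least two.  They lie within
$\sqrt N$ positions on one chromosome with probability $O(1/\sqrt N)$.
So the expected number of hurdles is $O(\sqrt N)$, and the upper bound
in the Yes case also holds for reversals.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA12}
S.~Aganezov and M.~A. Alekseyev.
\newblock On pairwise distances and median score of three genomes under DCJ.
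\newblock arXiv:1208.0133, 2012.

\bibitem{ABS15}
S.~Arora, B.~Barak, and D.~Steurer.
\newblock Subexponential algorithms for unique games and related problems.
\newblock {\em Journal of the ACM}, 62(5), 2015.

\bibitem{C03}
A.~Caprara.
\newblock The reversal median problem.
\newblock {\em INFORMS Journal on Computing}, 15(1):93--113, 2003.

\bibitem{CLM24}
L.~Cunha, T.~Lopes, and A.~Mary.
\newblock The swap median and swap closest problems are NP-complete for three
  permutations.
\newblock arXiv:2409.09734, 2024.

\bibitem{F18}
P.~F. Felzenszwalb.
\newblock Similar elements and metric labeling on complete graphs.
\newblock arXiv:1803.08037, 2018.

\bibitem{FKV04}
A.~Frieze, R.~Kannan, and S.~Vempala.
\newblock Fast Monte-Carlo algorithms for finding low-rank approximations.
\newblock {\em Journal of the ACM}, 51(6):1025--1041, 2004.

\bibitem{GJS25}
R.~Gurau, F.~Joos, and B.~Sudakov.
\newblock The large $N$ factorization does not hold for random multi-trace
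  observables in random tensor models.
\newblock Preprint, 2025.

\bibitem{GS11}
V.~Guruswami and A.~K. Sinop.
\newblock Lasserre hierarchy, higher eigenvalues, and approximation schemes for
  graph partitioning and quadratic integer programming with PSD objectives.
\newblock In {\em FOCS}, 2011.

\bibitem{G93}
D.~Gusfield.
\newblock Efficient methods for multiple sequence alignment with guaranteed
  error bounds.
\newblock {\em Bulletin of Mathematical Biology}, 55(1):141--154, 1993.

\bibitem{HP99}
S.~Hannenhalli and P.~A. Pevzner.
\newblock Transforming cabbage into turnip: Polynomial algorithm for sorting
  signed permutations by reversals.
\newblock {\em Journal of the ACM}, 46(1):1--27, 1999.

\bibitem{KVV04}
R.~Kannan, S.~Vempala, and A.~Vetta.
\newblock On clusterings: Good, bad and spectral.
\newblock {\em Journal of the ACM}, 51(3):497--515, 2004.

\bibitem{K02}
S.~Khot.
\newblock On the power of unique 2-prover 1-round games.
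\newblock In {\em STOC}, 2002.

\bibitem{KKMO07}
S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell.
\newblock Optimal inapproximability results for MAX-CUT and other 2-variable
  CSPs?
\newblock {\em SIAM Journal on Computing}, 37(1):319--357, 2007.

\bibitem{LM23}
E.~Lee and P.~Manurangsi.
\newblock Hardness of approximating bounded-degree Max 2-CSP and independent set
  on $k$-claw-free graphs.
\newblock arXiv:2309.04099, 2023.

\bibitem{MOO10}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
\newblock Noise stability of functions with low influences: Invariance and
  optimality.
\newblock {\em Annals of Mathematics}, 171(1):295--341, 2010.

\bibitem{OWWZ14}
R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou.
\newblock Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of
  random graphs.
\newblock In {\em SODA}, 2014.

\bibitem{TZS09}
E.~Tannier, C.~Zheng, and D.~Sankoff.
\newblock Multichromosomal median and halving problems under different genomic
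  distances.
\newblock {\em BMC Bioinformatics}, 10:120, 2009.

\bibitem{XS08}
A.~W. Xu and D.~Sankoff.
\newblock Decompositions of multiple breakpoint graphs and rapid exact solutions
  to the median problem.
\newblock In {\em WABI}, 2008.

\bibitem{YAF05}
S.~Yancopoulos, O.~Attie, and R.~Friedberg.
\newblock Efficient sorting of genomic permutations by translocation, inversion
  and block interchange.
\newblock {\em Bioinformatics}, 21(16):3340--3346, 2005.

\end{thebibliography}

\end{document}
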